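\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bK}{\mathbb{K}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example*}{Example}

\title{Fast, Small and Exact Gradients: Any Two but Not All Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A program can be differentiated, or transposed, with a constant factor overhead in time. Kaltofen asked in 2000 whether transposition can preserve memory as well. For programs that compute their own multipliers, the best known method is checkpointing, which loses a logarithmic factor in both resources. We settle the question in characteristic zero, for gradients and for transposes. If an arbitrarily small error is allowed, the answer is yes: the coupling used by McCallum and Foster to build reversible ODE solvers applies to every straight-line program. If the result must be exact, the answer is no. We give explicit programs of length $T$ on which any exact algorithm with time overhead $r$ has memory overhead $T^{\Omega(1/r^2)}$. The lower bound is unconditional and allows arbitrary smooth operations.
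\end{abstract}

\section{Introduction}

\subsection{Gradients and transposes}
Suppose that a program evaluates a function $f$ with $T$ operations and $S$ registers. Reverse-mode differentiation evaluates $\nabla f$ with $O(T)$ operations \cite{linnainmaa}. In algebraic complexity this fact is the Baur--Strassen theorem \cite{baur}.

A special case is the transposition principle of computer algebra. Let $A(\theta)$ be a matrix that is described by parameters $\theta$. Since $A(\theta)^\top z=\nabla_y\langle z,A(\theta)y\rangle$, a program for $y\mapsto A(\theta)y$ yields an equally fast program for $z\mapsto A(\theta)^\top z$.

\subsection{Memory}
Both constructions need the intermediate values of the program in reverse order, and storing them takes up to $T$ registers. Forward-mode differentiation needs only $O(S)$ registers, but it runs the program once for each partial derivative.

Griewank's checkpointing lies between these extremes \cite{griewank}. It achieves time $O(T\log T)$ with memory $O(S\log T)$, or time $O(rT)$ with memory $O(rT^{1/r}S)$. It is optimal among schedules that store and recompute states of the given program \cite{grimm}. That optimality does not constrain an algorithm that reaches the gradient by another route.

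Problem 6 in Kaltofen's list of open problems asks for a transposition principle with time $O(T)$ and memory $O(S)$ simultaneously \cite{kaltofen}. Bostan, Lecerf and Schost obtained one for linear programs whose multipliers are given in advance \cite{bostan}. When the program computes its multipliers from $\theta$, they too are needed in reverse order, and the loss of memory returns \cite{defeo}. To our knowledge this case has remained open, as has the same question for gradients.

\subsection{Algebraically reversible programs}
Nothing has to be stored if each step of a program can be undone in closed form. This is the principle behind reversible networks \cite{gomez}. McCallum and Foster \cite{mccallum} make an arbitrary one-step ODE solver reversible. Their scheme never overwrites a state: it retains a multiple $\lambda$ of the old value and adds a function of a second state. They keep $\lambda$ close to $1$ and use it to control stability.

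We apply this coupling to every instruction of a general program and let $\lambda$ tend to $0$. The coupled program is reversible for each $\lambda\neq0$, while at $\lambda=0$ it is the program that we started with.

\subsection{Contributions}
We determine whether time and memory can be preserved together, both for approximate and for exact computation.
\begin{enumerate}
\item The gradient of every program can be computed to any accuracy in time $O(T)$ and memory $2S+O(1)$ (Algorithm \ref{alg:backprop}, Theorems \ref{thm:convergence} and \ref{thm:cost}).
\item Exact gradients cannot, in general, be computed in time $O(T)$ and memory $O(S)$. A constant overhead in time forces a polynomial overhead in memory (Theorem \ref{thm:exact}, Corollary \ref{cor:tradeoff}).
\item The same two answers hold for Kaltofen's problem (Corollary \ref{cor:transpose}) and for the reversible simulation of real straight-line programs (Corollary \ref{cor:reversible}).
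\end{enumerate}

\section{Coupled Programs}
A \emph{program} has read-only inputs $x=(x_1,\dots,x_n)$ and registers $R_1,\dots,R_S$ that start at zero. It is a list of instructions
\begin{equation}\label{eq:instruction}
R_{k_t}\leftarrow\varphi_t(a_t,b_t),\qquad t=1,\dots,T,
\end{equation}
where each operand $a_t,b_t$ is a register, an input or a constant. We call $T$ the \emph{time} and $S$ the \emph{memory}. A scalar result $f(x)$ is left in a designated register. A vector result is delivered to output cells, which start at zero, can only be incremented, and do not count as memory.

Over a field $\bK$, the operations $\varphi_t$ are $+,-,\times,\div$, and no divisor may be the zero rational function. Over $\bR$ we also allow other smooth operations with open domains, and we assume as usual that their partial derivatives cost $O(1)$ instructions.

\subsection{Forward pass}
We first arrange that no instruction writes to one of its own operands. Keep one spare register, write each result to the spare, and let the intended target become the new spare. After renaming, the program has the same time and $S+1$ registers.

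The \emph{coupled program} with parameter $\lambda$ replaces \eqref{eq:instruction} by
\begin{equation}\label{eq:forward}
R_{k_t}\leftarrow\lambda R_{k_t}+\varphi_t(a_t,b_t).
\end{equation}
We write $f_\lambda(x)$ for its result, so that $f_0=f$.

\subsection{Backward pass}
The update \eqref{eq:forward} leaves $a_t$ and $b_t$ unchanged. For $\lambda\ne0$ it is therefore undone by
\begin{equation}\label{eq:backward}
R_{k_t}\leftarrow\lambda^{-1}\big(R_{k_t}-\varphi_t(a_t,b_t)\big).
\end{equation}
This inverts the coupled program exactly. In exact arithmetic the factor $\lambda^{-1}$ has no error to amplify, however small $\lambda$ is.

\subsection{Convergence}
The gradient of the coupled program converges to that of the original. Part (b) below expresses this in the sense of border complexity \cite{bini,burgisser}. There $\lambda$ is an indeterminate, and $O(\lambda)$ denotes $\lambda$ times an element of $\bK(x)(\lambda)$ with no pole at $\lambda=0$.

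\begin{theorem}\label{thm:convergence}
Consider a program with time $T$ that computes $f$.
\begin{enumerate}
\item[(a)] Over $\bR$, let $X$ be a compact set of inputs on which the program is defined. There are $\lambda_0,C>0$ such that $\|\nabla f_\lambda(x)-\nabla f(x)\|\le C|\lambda|$ for $x\in X$ and $|\lambda|\le\lambda_0$.
\item[(b)] Over any field, $\nabla f_\lambda=\nabla f+O(\lambda)$.
\item[(c)] Over $\bR$, suppose that only $+,-,\times$ occur and that all inputs and constants lie in $[-\beta,\beta]$, where $\beta\ge1$. Then, for $|\lambda|\le1$,
\[
\|\nabla f_\lambda(x)-\nabla f(x)\|_\infty\le|\lambda|\,(3\beta)^{2^T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:convergence}.
\end{proof}

\subsection{Backpropagation algorithm}
Algorithm \ref{alg:backprop} is reversible backpropagation, as in \cite{gomez,mccallum}, for the coupled program. Each register $R_k$ has an adjoint register $\bar R_k$. The adjoint of an input whose derivative is wanted is an output cell. Updates to the adjoints of constants and of the other inputs are skipped.

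\begin{algorithm}[h]
\caption{Coupled backpropagation}\label{alg:backprop}
\begin{algorithmic}
\STATE {\bfseries Input:} $x$ and $\lambda\neq0$
\FOR{$t=1,\dots,T$}
\STATE $R_{k_t}\leftarrow\lambda R_{k_t}+\varphi_t(a_t,b_t)$
\ENDFOR
\STATE Set the adjoint of the result register to $1$ (all other adjoints start at $0$)
\FOR{$t=T,\dots,1$}
\STATE $R_{k_t}\leftarrow\lambda^{-1}\big(R_{k_t}-\varphi_t(a_t,b_t)\big)$
\STATE $\bar a_t\leftarrow\bar a_t+\bar R_{k_t}\,\partial_1\varphi_t(a_t,b_t)$
\STATE $\bar b_t\leftarrow\bar b_t+\bar R_{k_t}\,\partial_2\varphi_t(a_t,b_t)$
\STATE $\bar R_{k_t}\leftarrow\lambda\bar R_{k_t}$
\ENDFOR
\STATE {\bfseries Return:} $\bar x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cost}
Algorithm \ref{alg:backprop} computes $\nabla f_\lambda$ in time $O(T)$ and memory $2S+O(1)$. In the setting of Theorem \ref{thm:convergence}(c), an error of at most $\varepsilon\in(0,1]$ in each entry of $\nabla f$ is achieved in time $O(T+\log\log(3\beta/\varepsilon))$, including the computation of $\lambda$ from the constant $1/2$.
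\end{theorem}
\begin{proof}
By \eqref{eq:backward}, the first line of the second loop restores the state that preceded step $t$. The other three lines multiply the adjoints by the transposed Jacobian of \eqref{eq:forward} at that state. The chain rule gives $\bar x=\nabla f_\lambda(x)$. Each line costs $O(1)$ instructions and scratch registers.

For the second claim, let $k=T+\lceil\log_2\log_2(3\beta/\varepsilon)\rceil$ and compute $\lambda=2^{-2^k}$ by $k$ squarings. Then $\lambda(3\beta)^{2^T}\le\varepsilon$.
\end{proof}

\subsection{Exactness}
We cannot put $\lambda=0$ in Algorithm \ref{alg:backprop}. We now show that no other method removes the error at the same cost. The lower bound holds in a model that charges time only for reading an input.

\begin{definition}[Smooth algorithm]\label{def:smooth}
Let $U\subset\bR^n$ be open and non-empty. A \emph{smooth algorithm} on $U$ with $N$ reads and memory $s$ consists of indices $i_1,\dots,i_N$, a constant $\sigma_0\in\bR^s$, states
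\[
\sigma_t=\Phi_t(\sigma_{t-1},x_{i_t})\in\bR^s,\qquad t=1,\dots,N,
\]
and an output $\Phi(\sigma_N)$. The maps $\Phi_t$ and $\Phi$ are arbitrary, except that each is smooth on an open set containing the arguments that occur for $x\in U$.
\end{definition}

A real program with time $T$, memory $S$ and $m$ output cells is a smooth algorithm with at most $2T$ reads and memory $S+m+1$. This remains so if it uses its output cells as workspace. Programs that branch on signs are covered too, because finitely many such tests have constant outcomes on some open set.

\begin{theorem}\label{thm:exact}
There is an absolute constant $\gamma$ with the following property. For all integers $r,c\ge1$ there are an explicit $m\times m$ matrix $A(\theta)$ of integer polynomials and numbers $S=3m$ and $T$, with $cr\le T\le(2cr)^{\gamma r^2}$, such that:
\begin{enumerate}
\item[(a)] both $A(\theta)y$ and $f(\theta,y)=\langle\mathbf 1,A(\theta)y\rangle$ have division-free programs with time at most $T$ and memory at most $S$;
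\item[(b)] for every non-zero $z\in\bR^m$, no smooth algorithm with at most $rT$ reads and memory at most $cS$ computes $\theta\mapsto A(\theta)^\top z$ on a non-empty open set.
\end{enumerate}
In particular, no such algorithm computes $\nabla_yf=A(\theta)^\top\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The gradient here has fewer than $S$ entries. The result therefore does not depend on how outputs are written or counted.

\begin{example*}
The hard program multiplies a vector by a long sequence of input matrices, which are grouped into nested blocks. Alongside, it keeps one running sum of inputs for each level of nesting. At the end of a block it rescales the vector using the sum for that block, and then discards the sum.

The transposed product needs each sum at the \emph{start} of its block. There are too many sums to store, so the obvious algorithm reads the inputs once for each level. The proof shows that every exact algorithm does so, up to a constant factor. Algorithm \ref{alg:backprop} makes only two passes, because the discarded sums survive in the registers, multiplied by powers of $\lambda$.
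\end{example*}

\section{Applications}

\subsection{Kaltofen's problem}
We consider programs for $A(\theta)y$ with inputs $\theta$ and $y$ in which no divisor depends on $y$.

\begin{corollary}\label{cor:transpose}
\leavevmode
\begin{enumerate}
\item[(a)] Over any field $\bK$, a program for $A(\theta)y$ with time $T$ and memory $S$ yields a program over $\bK(\lambda)$ for $A(\theta)^\top z+O(\lambda)$ with time $O(T)$ and memory $2S+O(1)$.
\item[(b)] Let $\bK$ have characteristic zero. There are no constants $r,c$ such that every such program has an exact transpose with time $rT$ and memory $cS$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Where the program adds a value to output cell $j$, add $z_j$ times that value to one new register instead. This computes $\langle z,A(\theta)y\rangle$ in time $O(T)$ and memory $S+2$. Apply Theorems \ref{thm:convergence}(b) and \ref{thm:cost} to the gradient in $y$. We may put $y=0$, because each divisor of the coupled program still reduces to a non-zero function of $\theta$ at $\lambda=0$.

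(b) Suppose that integers $r,c$ have this property, and take $A$ from Theorem \ref{thm:exact} with parameters $2r$ and $2c+4$. The constants of its transposed program generate a field that embeds in $\mathbb C$. The resulting complex program is defined on a non-empty open set of real inputs $(\theta,z)$. Fix a non-zero $z$ that occurs in this set, and split every value into real and imaginary parts. We obtain a smooth algorithm with at most $2rT$ reads and memory at most $2(cS+m+1)\le(2c+4)S$, a contradiction.
\end{proof}

\subsection{The cost of checkpointing}
For a fixed overhead $r$ in time, checkpointing multiplies memory by $T^{O(1/r)}$. A polynomial loss of this kind is unavoidable.

\begin{corollary}\label{cor:tradeoff}
For each $r$ there are programs with arbitrarily large $T$ whose exact gradient, computed in time $rT$, needs memory $S\cdot T^{\Omega(1/r^2)}$. There are also programs whose exact gradient, computed in memory $O(S)$, needs time
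\[
\Omega\Big(T\sqrt{\log T/\log\log T}\Big).
\]
\end{corollary}
\begin{proof}
Passing from programs to smooth algorithms changes $r$ and $c$ by constant factors, so it suffices to treat the latter. For the first claim, let $c\to\infty$ in Theorem \ref{thm:exact}. Once $c\ge2r$ we have $c\ge T^{1/(2\gamma r^2)}$. For the second, let $c=r\to\infty$ and use $\log T\le\gamma r^2\log(2r^2)$.
\end{proof}

By Theorem \ref{thm:cost}, the same gradients have border programs with time $O(T)$ and memory $O(S)$. Exact and border computation therefore have different time--memory trade-offs on explicit polynomial maps.

\subsection{Reversible simulation}
Bennett simulates any computation reversibly, with overheads in both time and memory \cite{bennett}. Whether the two overheads can be made small together is a long-standing question \cite{buhrman}. For discrete machines, Frank and Ammer prove a separation relative to an oracle or a read-only input \cite{frank}. We obtain an answer for real straight-line programs, where a register is not limited to finitely many bits.

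Call a real program \emph{reversible} if each instruction has the form $R_k\leftarrow\psi(R_k,a,b)$, where $\psi$ is smooth, the operands $a,b$ differ from $R_k$, and the old value of $R_k$ is a smooth function of $a$, $b$ and the new value. The registers need not be cleared at the end.

\begin{corollary}\label{cor:reversible}
A function with a real program of time $T$ and memory $S$ is a locally uniform limit of functions with reversible programs of time $T$ and memory $S+1$. There are no constants $r,c$ such that it always has an exact reversible program of time $rT$ and memory $cS$.
\end{corollary}
\begin{proof}
The coupled program is reversible, and $f_\lambda(x)$ is smooth in $(x,\lambda)$. This gives the first claim.

For the second, take $f$ from Theorem \ref{thm:exact} with parameters $4r$ and $2c+2$, and suppose that it has a reversible program of time $rT$ and memory $cS$. Fix $y$, run the program, and then undo it while propagating adjoints as in Algorithm \ref{alg:backprop}. This is a smooth algorithm for $\nabla_yf$ with at most $4rT$ reads and memory at most $2cS+m+1\le(2c+2)S$, a contradiction.
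\end{proof}

\section{Discussion}

\subsection{Related ideas}
The update \eqref{eq:forward} is adapted from \cite{mccallum}. A decay factor also gives invertibility in the reversal of momentum descent \cite{maclaurin} and in momentum residual networks, which become ordinary residual networks when that factor vanishes \cite{sander}. A different gap between exact and border computation with few registers is known for branching programs of width two \cite{bringmann}.

Measuring information by the rank of a Jacobian goes back to Abelson \cite{abelson}. Our induction is in the style of pass elimination for data streams \cite{guha}. From the pointer jumping bound of Viola and Wigderson \cite{viola} we take the idea of reusing one message for many values of an input that its sender has not seen.

\subsection{Limitations}
Memory is counted in field elements throughout. In floating point, each use of \eqref{eq:backward} can lose about $\log_2(1/|\lambda|)$ bits. Algorithm \ref{alg:backprop} is therefore a result on algebraic complexity, and we do not claim that it saves bits in practice.

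The lower bound treats $\theta$ as a read-only input. It does not apply when quantities derived from $\theta$ may be tabulated for free, which is the setting of \cite{bostan}. It also does not match checkpointing: the exponent of the memory overhead lies between $\Omega(1/r^2)$ and $O(1/r)$.

\subsection{Future work}
The main quantitative question is the true value of this exponent. The square in our bound appears because the number of simulated runs grows geometrically with the level, and each block must have more sub-blocks than there are runs.

Our proof uses the inverse function theorem and real dimension. Corollary \ref{cor:transpose}(b) in positive characteristic, and an analogue for bit complexity, are not proved here.

\section*{Conclusion}
Reverse mode is fast and exact, and forward mode is small and exact. Coupling makes every program reversible and gives gradients that are fast, small and as accurate as we wish. No general method is fast, small and exact at once. In characteristic zero, Kaltofen's problem thus has a positive answer in border complexity and a negative answer for exact computation.

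\begin{thebibliography}{99}
\bibitem{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27, 1980.
\bibitem{baur} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem{bennett} C. H. Bennett. Time/space trade-offs for reversible computation. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{bini} D. Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo} 17, 1980.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bostan} A. Bostan, G. Lecerf and \'E. Schost. Tellegen's principle into practice. \emph{ISSAC}, 2003.
\bibitem{bringmann} K. Bringmann, C. Ikenmeyer and J. Zuiddam. On algebraic branching programs of small width. \emph{J. ACM} 65, 2018.
\bibitem{buhrman} H. Buhrman, J. Tromp and P. Vit\'anyi. Time and space bounds for reversible simulation. arXiv:quant-ph/0101133, 2001.
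\bibitem{burgisser} P. B\"urgisser. The complexity of factors of multivariate polynomials. \emph{Found. Comput. Math.} 4, 2004.
\bibitem{defeo} L. De Feo and \'E. Schost. transalpyne: a language for automatic transposition. \emph{ACM Commun. Comput. Algebra} 44, 2010.
\bibitem{frank} M. P. Frank and M. J. Ammer. Relativized separation of reversible and irreversible space-time complexity classes. arXiv:1708.08480, 2017.
\bibitem{gomez} A. N. Gomez, M. Ren, R. Urtasun and R. B. Grosse. The reversible residual network: backpropagation without storing activations. \emph{NeurIPS}, 2017.
\bibitem{griewank} A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optim. Methods Softw.} 1, 1992.
\bibitem{grimm} J. Grimm, L. Pottier and N. Rostaing-Schmidt. Optimal time and minimum space-time product for reversing a certain class of programs. In \emph{Computational Differentiation}, SIAM, 1996.
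\bibitem{guha} S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. \emph{ICALP}, 2008.
\bibitem{kaltofen} E. Kaltofen. Challenges of symbolic computation: my favorite open problems. \emph{J. Symbolic Comput.} 29, 2000.
\bibitem{linnainmaa} S. Linnainmaa. Taylor expansion of the accumulated rounding error. \emph{BIT} 16, 1976.
\bibitem{maclaurin} D. Maclaurin, D. Duvenaud and R. P. Adams. Gradient-based hyperparameter optimization through reversible learning. \emph{ICML}, 2015.
\bibitem{mccallum} S. McCallum and J. Foster. Efficient, accurate and stable gradients for Neural ODEs. arXiv:2410.11648, 2024.
\bibitem{sander} M. E. Sander, P. Ablin, M. Blondel and G. Peyr\'e. Momentum residual neural networks. \emph{ICML}, 2021.
\bibitem{viola} E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. \emph{Combinatorica} 29, 2009.
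\end{thebibliography}

\appendix

\section{Proof of convergence (Theorem \ref{thm:convergence})}\label{app:convergence}

(a) The pairs $(x,\lambda)$ at which the coupled program is defined form an open set containing $X\times\{0\}$. By compactness it contains $X\times[-\lambda_0,\lambda_0]$ for some $\lambda_0>0$. On this open set $f_\lambda(x)$ is a composition of smooth maps. Hence $\partial_\lambda\nabla f_\lambda$ is bounded on $X\times[-\lambda_0,\lambda_0]$, and the claim follows by integration in $\lambda$.

(b) Let $\mathcal O\subset\bK(x)(\lambda)$ be the ring of elements with no pole at $\lambda=0$. By induction on $t$, each register of the coupled program holds an element of $\mathcal O$ whose value at $\lambda=0$ is the content of that register in the original program. Division causes no difficulty: a divisor has a non-zero value at $\lambda=0$, so it is a unit of $\mathcal O$. Finally, $\partial/\partial x_i$ preserves $\mathcal O$ and commutes with evaluation at $\lambda=0$.

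(c) Fix $x$ and $i$. Every operand, and its derivative in $x_i$, is a polynomial in $\lambda$. Measure a polynomial by the sum of the absolute values of its coefficients; this norm is submultiplicative. Initially all norms are at most $N_0=\beta$. If they are at most $N_t\ge1$ before an update \eqref{eq:forward}, then afterwards they are at most $N_t+2N_t^2\le3N_t^2=:N_{t+1}$. Thus $3N_T=(3\beta)^{2^T}$. For $|\lambda|\le1$, a polynomial of norm at most $N_T$ differs from its constant term by at most $|\lambda|N_T$. \qed

\section{Proof of the lower bound (Theorem \ref{thm:exact})}\label{app:exact}

\subsection{The hard program}
Fix $r,c\ge1$ and put
\begin{equation}\label{eq:parameters}
L=16r+1,\qquad\kappa=3c,\qquad q=16\kappa L^2,\qquad m=4q^L,\qquad M=4m^2.
\end{equation}
Consider the complete ordered tree of height $2L+1$ in which every internal node has $M$ children. Leaves have height $0$. Nodes of equal height are ordered lexicographically, and we use the words \emph{earlier} and \emph{later} for this order.

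Each leaf $i$ carries two $m\times m$ matrices of variables, $B_i$ and $C_i$. For a node $v$, let $\theta_v$ be the list of variables at the leaves under $v$, and let $n_v$ be their number. Half of them are $B$-entries and half are $C$-entries. Let $g_v$ be the sum of all $C$-entries under $v$, and write $D(g)=\operatorname{diag}(1,g,\dots,g^{m-1})$. Define $\Pi_i=B_i$ at a leaf, and
\begin{equation}\label{eq:product}
\Pi_v=\Pi_{w_M}\cdots\Pi_{w_1}\,D(g_v)
\end{equation}
at a node with children $w_1,\dots,w_M$. At the root we omit the subscript. We set
\[
A(\theta)=\Pi^\top,\qquad T=2n,\qquad S=3m.
\]
Here $cr\le T$ and
\[
T=4m^2M^{2L+1}=(8q^L)^{4L+4}\le q^{4(L+1)^2}\le(2cr)^{\gamma r^2}
\]
for an absolute constant $\gamma$.

To apply $\Pi_v^\top=D(g_v)\Pi_{w_1}^\top\cdots\Pi_{w_M}^\top$ to a vector, treat the children $w_M,\dots,w_1$ recursively, accumulate $g_v$ along the way, and finish with $D(g_v)$. A leaf costs at most $3m^2$ instructions and an internal node at most $2m+3$. Loading $y$ and delivering the result, or the sum of its entries, costs at most $2m$. There are fewer internal nodes than leaves, so the time is at most $4m^2$ per leaf, which is $T$ in total. The program stores two vectors, $2L+1$ sums and two scratch values, which fit in $S$ registers. This proves part (a).

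For a descendant $u$ of a fixed node $v$, expanding \eqref{eq:product} gives
\begin{equation}\label{eq:factor}
\Pi_v=N_u\,\Pi_u\,K_u.
\end{equation}
The matrix $N_u$ collects the subtrees that come after $u$, and it does not depend on $\theta_u$. The matrix $K_u$ collects the subtrees that come before $u$ and the factors $D(g_w)$ of the proper ancestors $w$ of $u$, up to $v$. It depends on $\theta_u$ only through $g_u$.

\subsection{Three lemmas}
The first lemma says that half of the $B$-entries suffice to move a product in every direction.

\begin{lemma}\label{lem:submersion}
Let $u$ be an internal node, and let $\Gamma$ be a set of at least half of the $B$-entries under $u$. Outside the zero set of a non-zero polynomial, the derivatives of $\Pi_u$ in the variables of $\Gamma$ span $\bR^{m\times m}$.
\end{lemma}
\begin{proof}
At least $M/2=2m^2$ leaves contain a variable of $\Gamma$. Take $2m^2$ of them, in order, and call them $j_1,i_1,j_2,i_2,\dots$. Choose one variable of $\Gamma$ in each leaf $i_k$. The Jacobian determinant of $\Pi_u$ in these $m^2$ variables is a polynomial, so it suffices to find one point where it is non-zero.

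Let $E_{ab}$ denote a matrix unit. If the variable chosen in $i_k$ is entry $(a,b)$, then the corresponding derivative is
\[
\Pi_u\,G_k^{-1}\big(B_{i_k}^{-1}E_{ab}\big)G_k,
\]
where $G_k$ is the product of the factors of $\Pi_u$ to the right of $B_{i_k}$. Fix all variables other than the matrices $B_{j_k}$, in such a way that the fixed factors are invertible and no $B_{i_k}^{-1}$ has a zero entry. Then $B_{i_k}^{-1}E_{ab}$ has rank one and non-zero trace. Up to a non-zero scalar, it is conjugate to every matrix of rank one and trace one.

By choosing $B_{j_1},B_{j_2},\dots$ in turn, we can give the $G_k$ arbitrary invertible values. We can therefore make the $m^2$ conjugates non-zero multiples of the matrices $E_{aa}$ and $E_{aa}+E_{ab}$ with $a\ne b$. These form a basis.
\end{proof}

The second lemma lets us move variables while a given function stays fixed.

\begin{lemma}\label{lem:box}
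Let $\alpha:U\to\bR^d$ be smooth, and let $\Gamma$ be a set of variables such that $\partial\alpha/\partial\theta_\Gamma$ has constant rank $k$ on $U$. Let $\Gamma_0\subset\Gamma$ index $k$ columns that are independent at $\theta^\circ\in U$. Then there are $k$ components $\alpha_I$ of $\alpha$ such that
\[
(\alpha_I,\ \theta_{\Gamma\setminus\Gamma_0},\ \theta_{\Gamma^c})
\]
maps a neighbourhood $W\subset U$ of $\theta^\circ$ diffeomorphically onto a product of open intervals. In these coordinates, $\alpha$ does not depend on $\theta_{\Gamma\setminus\Gamma_0}$.
\end{lemma}
\begin{proof}
Choose $I$ so that $\partial\alpha_I/\partial\theta_{\Gamma_0}$ is invertible at $\theta^\circ$, and apply the inverse function theorem. In the new coordinates, the Jacobian of $\alpha$ in $(\alpha_I,\theta_{\Gamma\setminus\Gamma_0})$ still has rank $k$. Its rows indexed by $I$ are $(\mathrm{Id}_k,0)$, so the columns belonging to $\theta_{\Gamma\setminus\Gamma_0}$ vanish.
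\end{proof}

We call $W$ a \emph{$\Gamma$-box} and the coordinates $\theta_{\Gamma\setminus\Gamma_0}$ \emph{free}. Varying only the free coordinates of a point sweeps out its \emph{fibre}. Both $\alpha$ and the variables outside $\Gamma$ are constant on a fibre. A fibre has codimension $k\le d$ in the space of the variables $\theta_\Gamma$.

The third lemma says that $d$ constraints can spoil only about $d/m$ columns of a matrix.

\begin{lemma}\label{lem:columns}
For each $j\le Q$, let $\mathcal B_j\subset(\bR^m)^j$ be semialgebraic. Suppose that for all $y_1,\dots,y_{j-1}$ the set $\{y_j:(y_1,\dots,y_j)\in\mathcal B_j\}$ has dimension at most $m/2$. Call column $j$ of a matrix $(y_1,\dots,y_Q)$ \emph{bad} if $(y_1,\dots,y_j)\in\mathcal B_j$. If a smooth map into $\bR^{m\times Q}$ has rank at least $mQ-d>0$ at some point, then one of its values has at most $\lfloor2d/m\rfloor$ bad columns.
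\end{lemma}
\begin{proof}
We use two standard facts \cite{bcr}. A semialgebraic set of dimension $k$ is a finite union of smooth manifolds of dimension at most $k$. Its dimension is at most that of its image under a coordinate projection plus the largest dimension of a fibre of that projection.

Apply the second fact column by column. The matrices in which $p$ specified columns are bad form a set of dimension at most $mQ-pm/2$. Hence the matrices with more than $2d/m$ bad columns form a set of dimension less than $mQ-d$. The image of the given map contains a submanifold of dimension $mQ-d$. By the first fact, that set cannot cover it.
\end{proof}

\subsection{Removing reads}
The induction concerns algorithms that receive some advice about their input and apply $\Pi_v$ to several vectors at once. Below, a \emph{function of} given quantities always means a smooth function on an open set containing their values.

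\begin{definition}\label{def:solver}
A \emph{$(d,Q,s)$-solver} at a node $v$ consists of the following data on a non-empty open set $U$ of values of $\theta_v$:
\begin{enumerate}
\item smooth \emph{advice} $\alpha:U\to\bR^d$, one component of which is $g_v$;
\item an $m\times Q$ matrix $P$ that is a function of $\alpha$ and has rank $Q$ on $U$;
\item a sequence of $N$ variables under $v$, called the \emph{reads}, and states $\sigma_0,\dots,\sigma_N\in\bR^s$, where $\sigma_0$ is a function of $\alpha$, and $\sigma_t$ is a function of $\sigma_{t-1}$, $\alpha$ and the variable read at time $t$.
\end{enumerate}
We require $\Pi_vP$ to be a function of $\sigma_N$ and $\alpha$. The \emph{density} of the solver is $N/n_v$.
\end{definition}

The next lemma descends two levels and lowers the density by a constant. It multiplies $d$, $Q$ and $s$ by roughly $q$. The point is that the term $s$ in the new advice is not multiplied by $q$.

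\begin{lemma}\label{lem:step}
Let $v$ have height at least $3$, and suppose that
\begin{equation}\label{eq:hypotheses}
2d<mQ,\qquad4qQ\le m,\qquad d+2\le M/(2L).
\end{equation}
If $v$ has a $(d,Q,s)$-solver of density $\rho\le L/8$, then some grandchild of $v$ has a $(d',Q',qs)$-solver of density at most $\rho-1/8$, where
\[
d'=(q+1)d+s+1,\qquad Q'=q\big(Q-\lfloor2d/m\rfloor\big).
\]
\end{lemma}
\begin{proof}
We write $\theta$ for $\theta_v$. Shrink $U$ so that all factors of $\Pi_v$ are invertible and the conclusion of Lemma \ref{lem:submersion} holds for every grandchild and every admissible $\Gamma$. This removes the zeros of finitely many non-zero polynomials. Shrink it further so that $\partial\alpha/\partial\theta_\Gamma$ has constant rank for every set $\Gamma$ of variables. To do so, pass to a neighbourhood of a point of maximal rank for each $\Gamma$ in turn.

We will use the following observation.
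\begin{itemize}
\item[$(*)$] Let $\Gamma$ consist of at least half of the $B$-entries under a grandchild $u$, or of all the $B$-entries of a leaf $u$. Let $G,G'$ be invertible matrices that do not depend on $\theta_\Gamma$. Then the map $\theta\mapsto G\Pi_uG'P$, restricted to a fibre of a $\Gamma$-box, has rank at least $mQ-d$ at every point.
\end{itemize}
Indeed, $P$ has a constant value $P^*$ on the fibre. The map $\theta_\Gamma\mapsto\Pi_u$ is a submersion and $G'P^*$ has rank $Q$, so $\theta_\Gamma\mapsto G\Pi_uG'P^*$ is a submersion into $\bR^{m\times Q}$. Restriction to the fibre lowers its rank by at most $d$.

\medskip\noindent\textbf{Step 1. Every grandchild $u$ receives at least $n_u/4$ reads.}
Otherwise the set $\Gamma$ of $B$-entries under $u$ that are never read contains at least half of them. On a fibre of a $\Gamma$-box, the advice and all variables that are read are constant. Hence $\Pi_vP=N_u\Pi_uK_uP$ is constant there. This contradicts $(*)$, because $mQ-d>0$.

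Let $t_u$ be the time at which $u$ receives its $(n_u/4)$-th read. These times are distinct. Up to and including time $t_u$, at least half of the $B$-entries and half of the $C$-entries under $u$ are unread.

\medskip\noindent\textbf{Step 2. Choice of the grandchild.}
Call a grandchild $u$ a \emph{record} if $t_u>t_{u'}$ for every earlier grandchild $u'$ of $v$. For each child $w$ of $v$ that contains a record, let $u_w$ be its last record. Choose a $C$-entry $e_w$ under $u_w$ that is unread up to and including time $t_{u_w}$.

Call such a child $w$ a \emph{pivot} if the vector $\partial\alpha/\partial e_w$ is not in the span of the vectors $\partial\alpha/\partial e_{w'}$ with $w'$ later than $w$. All ranks are constant, so this does not depend on the point of $U$. The vectors belonging to pivots are linearly independent, so there are at most $d$ pivots.

Discard the grandchildren under a pivot, those under the first child of $v$, and all the $u_w$. This removes at most $(d+2)M$ of the $M^2$ grandchildren, which is a fraction of at most $1/(2L)$. So some remaining grandchild $u$ receives at most
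\[
\frac{\rho\,n_u}{1-1/(2L)}\le\rho\Big(1+\frac1L\Big)n_u\le\Big(\rho+\frac18\Big)n_u
\]
reads. Fix this $u$ and put $\tau=t_u$. After time $\tau$, it receives at most $(\rho-1/8)n_u$ reads.

\medskip\noindent\textbf{Step 3. Many inputs share the state at time $\tau$.}
Put $Y=K_uP$, which is the matrix that $\Pi_u$ acts on in \eqref{eq:factor}. We claim that there are
\begin{itemize}
\item a set $\Gamma$ of variables, none of which is under $u$ or is read at a time $t\le\tau$, and
\item points $\theta^1,\dots,\theta^q$ on a single fibre of a $\Gamma$-box $W$,
\end{itemize}
such that the columns of $Y(\theta^1),\dots,Y(\theta^q)$ span a space of dimension at least $Q'$.

\smallskip\emph{Case 1: $u$ is not a record.}
Some earlier grandchild $u'$ has $t_{u'}>\tau$. Let $\Gamma$ be the set of $B$-entries under $u'$ that are unread up to time $\tau$, and fix a fibre of a $\Gamma$-box. Since $u'$ is earlier than $u$, we have $K_u=G\Pi_{u'}G'$ with $G,G'$ independent of $\theta_\Gamma$. By $(*)$, the map $Y$ has rank at least $mQ-d$ on the fibre.

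Choose $\theta^1,\dots,\theta^q$ in turn by Lemma \ref{lem:columns}. When choosing $\theta^b$, call a column bad if it lies in the span of the preceding columns and of all columns of $Y(\theta^1),\dots,Y(\theta^{b-1})$. This span has dimension at most $qQ\le m/2$. Each $\theta^b$ then adds at least $Q-\lfloor2d/m\rfloor$ dimensions, as required.

\smallskip\emph{Case 2: $u$ is a record.}
Let $w$ be the parent of $u$. Fix $\theta^\circ\in U$. Among the variables $e_{w'}$ with $w'$ later than $w$, choose a set $\Gamma_0$ whose vectors $\partial\alpha/\partial e_{w'}$ form a basis of the span of all these vectors at $\theta^\circ$. Put $\Gamma=\Gamma_0\cup\{e_w\}$. Since $u\ne u_w$, every variable of $\Gamma$ was chosen under a record later than $u$. It is therefore not under $u$, and it is unread up to time $\tau$.

Since $w$ is not a pivot, Lemma \ref{lem:box} gives a $\Gamma$-box $W$ around $\theta^\circ$ whose only free coordinate is $e_w$. Choose values $\eta_1,\dots,\eta_q$ in the interval of this coordinate, and put
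\[
\zeta_b=g_w(\theta^\circ)-e_w(\theta^\circ)+\eta_b.
\]
We make the choice so that every $q\times q$ minor of the matrix $(\zeta_b^{\,k})_{0\le k<m,\,1\le b\le q}$ is non-zero. This is possible because each minor is a non-zero polynomial in $\zeta_1,\dots,\zeta_q$. For every non-zero $\mu\in\bR^q$, the diagonal matrix $D_\mu=\sum_b\mu_bD(\zeta_b)$ then has a kernel of dimension at most $q-1$.

Call column $y_j$ of an $m\times Q$ matrix bad if $D(\zeta_1)y_j,\dots,D(\zeta_q)y_j$ are linearly dependent modulo
\[
V=\operatorname{span}\{D(\zeta_b)y_i:\ i<j,\ b\le q\}.
\]
This means that $D_\mu y_j\in V$ for some unit vector $\mu$, which is a semialgebraic condition. For fixed $\mu$, the solutions $y_j$ form a space of dimension at most $\dim V+q-1$. The bad $y_j$ thus form a set of dimension at most
\[
(q-1)+q(Q-1)+(q-1)\le2qQ\le m/2.
\]

Now let $Z=K_wP$, and let $i$ be the first leaf under $v$. Since $w$ is not the first child, $B_i$ is a factor of $K_w$. Apply $(*)$ to the entries of $B_i$ and their fibre through $\theta^\circ$, intersected with the open set $W$. By Lemma \ref{lem:columns}, there is a point $\theta^*\in W$, differing from $\theta^\circ$ only in $B_i$, such that $Z(\theta^*)$ has at most $\lfloor2d/m\rfloor$ bad columns. The columns of $D(\zeta_1)Z(\theta^*),\dots,D(\zeta_q)Z(\theta^*)$ therefore span at least $Q'$ dimensions.

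Return to the $\Gamma$-box $W$, and let $\theta^b$ be the point on the fibre of $\theta^*$ with $e_w=\eta_b$. The variables of $\Gamma_0$ are not under $w$, so $g_w(\theta^b)=\zeta_b$. Along this fibre the advice is constant, and hence so are $P$ and $g_v$. No variable of $\Gamma$ lies in a subtree before $u$. It follows that $Z$ is constant along the fibre, as is the product $G$ of the matrices $\Pi_{u'}$ of the earlier siblings $u'$ of $u$. Therefore
\[
Y(\theta^b)=G\,D(\zeta_b)\,Z(\theta^*).
\]
Since $G$ is invertible, the claim follows.

\medskip\noindent\textbf{Step 4. The new solver.}
Let $\xi^*$ be the common value of $\theta_u$ at $\theta^1,\dots,\theta^q$. For $\xi$ near $\xi^*$, let $\Theta_1(\xi)\in W$ be $\theta^1$ with $\theta_u$ replaced by $\xi$. Let $\Theta_b(\xi)$ be the point on the fibre of $\Theta_1(\xi)$ whose free coordinates are those of $\theta^b$. These maps are smooth, and $\Theta_b(\xi^*)=\theta^b$. They have two further properties.
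\begin{enumerate}
\item[(i)] The points $\Theta_1(\xi),\dots,\Theta_q(\xi)$ have the same advice and agree outside $\Gamma$. They therefore have the same state $\sigma_\tau$.
\item[(ii)] The variables of $\Theta_b(\xi)$ under $u$ equal $\xi$. All its other variables are constant in $\xi$, except for the non-free variables of $\Gamma$, of which there are at most $d$.
\end{enumerate}
Let the new advice $\alpha'(\xi)$ consist of $g_u(\xi)$, the vectors $\alpha(\Theta_1(\xi))$ and $\sigma_\tau(\Theta_1(\xi))$, and the non-free variables of $\Gamma$ at each of the $q$ points $\Theta_b(\xi)$. It has at most $1+d+s+qd=d'$ components, and we pad it with zeros.

The new solver runs $q$ copies of the old one from time $\tau$, with copy $b$ on the input $\Theta_b(\xi)$. Its state has $qs$ components. By (i), the initial states and the old advice are part of $\alpha'$. By (ii), a read outside $u$ can be answered from $\alpha'$, so we absorb it into the next transition or into the output. A read under $u$ returns the same entry of $\xi$ to all copies, and it is made only once. By Step 2, the density is at most $\rho-1/8$.

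Copy $b$ outputs $N_u(\Theta_b)\,\Pi_u(\xi)\,Y(\Theta_b)$. The matrices $N_u$ and $K_u$ depend only on $g_u$ and on variables outside $u$. Hence $N_u(\Theta_b)^{-1}$ and $Y(\Theta_b)$ are functions of $\alpha'$, and $\Pi_u(\xi)Y(\Theta_b)$ is a function of the final state and $\alpha'$. Let $P'$ consist of $Q'$ columns of $Y(\Theta_1),\dots,Y(\Theta_q)$ that are independent at $\xi^*$, as provided by Step 3. They remain independent near $\xi^*$. This is a $(d',Q',qs)$-solver at $u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}(b)}
Suppose that a smooth algorithm computes $A(\theta)^\top z=\Pi z$ with at most $rT$ reads and memory at most $cS=\kappa m$. With the sum $g$ at the root as advice and $P=z$, it is a $(1,1,\kappa m)$-solver at the root. Its density is at most $rT/n=2r<L/8$.

Define $s_\ell=q^\ell\kappa m$, $d_0=Q_0=1$ and
\[
d_{\ell+1}=(q+1)d_\ell+s_\ell+1,\qquad Q_{\ell+1}=q\big(Q_\ell-\lfloor2d_\ell/m\rfloor\big).
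\]
We check \eqref{eq:hypotheses} for $0\le\ell<L$. Put $\delta_\ell=d_\ell/(q^\ell m)$. Then
\[
\delta_0=\frac1m\le\frac{2\kappa}q,\qquad\delta_{\ell+1}\le\Big(1+\frac1q\Big)\delta_\ell+\frac{2\kappa}q.
\]
Since $(1+1/q)^L\le2$, it follows that $\delta_\ell\le4\kappa L/q=1/(4L)$ for $\ell<L$. Moreover $Q_{\ell+1}/q^{\ell+1}\ge Q_\ell/q^\ell-2\delta_\ell$, so
\[
q^\ell/2<Q_\ell\le q^\ell\qquad(\ell<L).
\]
These bounds give
\[
2d_\ell\le\frac{q^\ell m}2<mQ_\ell,\qquad4qQ_\ell\le4q^L=m,\qquad d_\ell+2\le\frac{2m^2}L=\frac M{2L}.
\]

After $\ell<L$ applications of Lemma \ref{lem:step}, the current node has height $2(L-\ell)+1\ge3$ and the density is below $L/8$. The lemma can therefore be applied $L$ times. The result is a solver of density at most $2r-L/8<0$, which is impossible. \qed

\end{document}
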